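# On the price of making the lgg distance-based

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern is distance-based if it covers two examples together with everything that lies between them. Plotkin's *lgg* for clauses lacks this property under the matching distance, and the known remedy replaces it by a union of clauses, one for each optimal matching. We ask what it costs to keep a single clause, or a bounded number of them. Our clauses consist of negative literals over one predicate, so programs are non-recursive. Two such clauses always have a least general distance-based clause. For function-free clauses with $N$ binary literals its worst-case size is $2^{2^{\Theta(N)}}$, although their *lgg* has at most $N^2$ literals. For every fixed $k\ge1$, deciding whether some distance-based program with at most $k$ clauses rejects given negative examples is co-N2EXPTIME-complete, already for two positive examples and one negative. With no bound on the number of clauses, the problem is polynomial. We also consider directed graphs under the maximum common subgraph distance, with constant-free clauses as patterns. There, rejecting one fixed graph can require a distance-based program of exponential size, however many clauses are allowed.

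## 1 Introduction

Distances tell us which structured objects belong together, and generalisations tell us what they share. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [8, 9] connected the two by requiring a generalisation of $A$ and $B$ to cover every object between $A$ and $B$. Plotkin's *lgg* [12] meets this requirement for atoms under the distance of [14]. It fails for clauses under the matching distance of [13]. For that case, [9] introduces an operator $\Delta^*$ that returns one clause for each optimal matching.

The purpose of such patterns is to be read, and there may be exponentially many optimal matchings. It is therefore natural to merge the clauses, for instance by passing them to a bottom-up learner, as [9] suggests. Imagine two molecules whose common part can be aligned in many equally good ways. We would like one rule that is valid for all the alignments and still excludes a third molecule. How long must this rule be, and how hard is it to know whether it exists?

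In this paper we answer both questions for clauses made of negative literals over one predicate.

- There is a least general distance-based clause for any two examples. For function-free examples with $N$ binary literals, its worst-case size is $2^{2^{\Theta(N)}}$ (Propositions 2 and 8).
- The lower bound holds even if we only want to reject one negative example. For every $k$, there are examples for which $k$ clauses need doubly exponential size, whereas $k+1$ clauses need one literal each (Proposition 8).
- Consistency with negative examples is polynomial for unrestricted programs, and co-N2EXPTIME-complete for each fixed bound $k\geq1$ on the number of clauses (Propositions 3 and 9).
- For directed graphs under Bunke's distance [5] and constant-free patterns, the single-clause problem has the same complexity. We also obtain a trade-off between the number and the length of the clauses (Proposition 10).

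Without the distance requirement, a consistent clause for two positive examples can be taken to be their *lgg*, so its existence is in coNP. For arbitrarily many relational examples, existence is coNEXPTIME-complete and exponential size can be necessary [15, 6, 7]. Our bounds are one exponential higher than these, and they need only two positive examples.

The proofs draw on several earlier ideas. From ten Cate and Dalmau [6] we take the representation of a counter in a direct product, and an encoding of relations by directed paths. Barceló, Libkin and Reutter [3] intersect the exponentially many automata described by one parameterised expression, obtaining EXPSPACE-completeness and doubly exponential shortest words. We apply that idea to products of graphs. Greatest lower bounds of all the possible worlds of a database, which can also be very large, are studied in [2, 1]. Our target graphs are right adjoints in the sense of Foniok and Tardif [10]. The further task here is to make all the factors arise from the optimal matchings of two clauses, and to prevent a pattern from escaping the bound by naming constants.

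Section 2 fixes the setting, and Section 3 gives the upper bounds. Section 4 states two results on products of graphs, which are proved in the Appendix. Sections 5 and 6 apply them to clauses and to graphs. Section 7 concludes.

## 2 Preliminaries

A *clause* is a finite set of negative literals over a single predicate symbol $p$, as in [9, Example 12]. We write only its atoms, and $|H|$ is the number of literals of $H$. Function symbols are allowed unless stated otherwise. A clause $H$ *subsumes* $Z$ if $H\theta\subseteq Z$ for some substitution $\theta$.

A *program* is a finite set of clauses. It *covers* $Z$ if it logically implies $Z$, and otherwise it *rejects* $Z$. For our clauses, covering means that some member subsumes $Z$. To see this, regard the variables of $Z$ as new constants and take the Herbrand interpretation in which exactly the atoms of $Z$ are true.

Every non-empty finite set of clauses has an *lgg*, and a clause subsumes all of them iff it subsumes this *lgg*. The *lgg* has at most one literal for each way of choosing one literal from every clause [12].

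For an atom $a$, let $size(a)=(F,V)$. Here $F$ counts the occurrences of constants and function symbols, and $V$ is the sum of the squared numbers of occurrences of the variables. Pairs are ordered lexicographically, and

$$d(a,b)=size(a)+size(b)-2\,size(lgg(a,b)).$$

We say that $z$ is *between* $x$ and $y$, for any distance, if the distances from $x$ to $z$ and from $z$ to $y$ add up to the distance from $x$ to $y$. We use two known facts. The function $d$ is a metric on atoms up to renaming [14], and every atom between $a$ and $b$ is an instance of $lgg(a,b)$ [8].

A *matching* $\alpha$ of two clauses $A$ and $B$ is a partial injection from $A$ to $B$. Its cost is

$$cost(\alpha)=\sum_{(a,b)\in\alpha}d(a,b)+\frac M2\bigl(|A|+|B|-2|\alpha|\bigr).$$

The matching distance $d_m(A,B)$ is the least such cost [13]. As in [9], atoms have bounded size and the penalty $M$ bounds their distances. Our lower bounds only need $M>(2,-2)$, which then holds whenever binary atoms are allowed.

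We use the betweenness form of the definition, as in [9, Section 6.3].

**Definition 1 (Distance-based program)** Let $E$ be a finite set of at least two clauses. A program is distance-based for $E$ if there is a connected graph on $E$, called a *nerve*, such that the program covers every clause between the two ends of any edge. A clause $H$ is distance-based if $\{H\}$ is.

All graphs other than nerves are finite and directed. When $p$ is binary, a function-free clause is a graph on its variables and constants. When a graph is read as a clause, its isolated vertices are dropped.

We write $G\to G'$ if there is a graph homomorphism, which need not fix constants. Thus a constant-free clause $H$ subsumes $Z$ iff $H\to Z$. The direct product $\prod_iG_i$ has the tuples of vertices as its vertices, and has an edge wherever every coordinate has one. We have $H\to\prod_iG_i$ iff $H\to G_i$ for all $i$.

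Finally, N2EXPTIME denotes nondeterministic time $2^{2^{poly(n)}}$. Hardness refers to polynomial-time many-one reductions.

## 3 Least distance-based clauses

**Definition 2 (Trace)** The trace of an optimal matching $\alpha$ of $A$ and $B$ is the clause $D_\alpha=\{lgg(a,b):(a,b)\in\alpha\}$, where different atoms share no variable. The program $\Delta^*(A,B)$ consists of all the traces, up to renaming.

The following proposition restates [9, Propositions 11–13]. We include a short proof.

**Proposition 1** *Every trace is between $A$ and $B$, and every clause between them is subsumed by a trace. Hence a program is distance-based for $\{A,B\}$ iff it covers all the traces.*

**Proof 1** Let $Z$ be any clause. Take optimal matchings $\beta$ from $A$ to $Z$ and $\gamma$ from $Z$ to $B$, and let $\alpha$ be their composition. Since $|\alpha|\ge|\beta|+|\gamma|-|Z|$,

$$d_m(A,Z)+d_m(Z,B)\ \ge\sum_{(a,b)\in\alpha}\bigl(d(a,\beta(a))+d(\beta(a),b)\bigr)+\frac M2\bigl(|A|+|B|-2|\alpha|\bigr)\ \ge\ cost(\alpha)\ \ge\ d_m(A,B).$$

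If $Z$ is between $A$ and $B$, all these are equalities. Then $\alpha$ is optimal and, for every $(a,b)\in\alpha$, the atom $\beta(a)$ is an instance of $lgg(a,b)$. The atoms of $D_\alpha$ share no variable, so $D_\alpha$ subsumes $Z$.

Conversely, let $\alpha$ be optimal. By the formula for $d$, the atom $lgg(a,b)$ is between $a$ and $b$. Matching it with both, for each $(a,b)\in\alpha$, gives $d_m(A,D_\alpha)+d_m(D_\alpha,B)\le cost(\alpha)$. The inequality above gives equality. ∎

Let $\Lambda(A,B)$ be the *lgg* of all the traces.

**Proposition 2** *A clause is distance-based for $\{A,B\}$ iff it subsumes $\Lambda(A,B)$. If $|A|,|B|\le N$, then $|\Lambda(A,B)|\le N^{(N+1)^N}$. For function-free clauses of fixed arity, $|\Lambda(A,B)|\le2^{2^{O(N)}}$.*

**Proof 2** The first claim follows from Proposition 1. There are at most $(N+1)^N$ matchings, and each trace has at most $N$ literals, which gives the first bound.

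A function-free atom of arity $\ell$ has at most $(\ell+1)^\ell$ generalisations up to renaming. Each atom of $A$ contributes one of them to a trace, or nothing. Hence there are at most $(1+(\ell+1)^\ell)^N$ traces up to renaming, which gives the second bound. ∎

**Example 1** Let $A=\{p(a,b)\}$ and $B=\{p(a,c),p(e,b)\}$. There are two optimal matchings, with traces $\{p(a,X)\}$ and $\{p(Y,b)\}$. Plotkin's *lgg* is $\{p(a,X),p(Y,b)\}$, which covers neither. The least distance-based clause is $\{p(X,Y)\}$.

**Definition 3 (Consistency)** Given a set $E$ of at least two positive clauses, a set of negative clauses and the penalty $M$, the consistency problem asks whether some program is distance-based for $E$ and rejects all the negative clauses. The $k$-consistency problem asks for such a program with at most $k$ clauses.

**Proposition 3** *Consistency is decidable in polynomial time, and $k$-consistency is in co-N2EXPTIME.*

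**Proof 3** Fix $A,B\in E$ and a negative clause $C$. Call $(a,b)\in A\times B$ admissible if $lgg(a,b)$ has an instance in $C$. A trace $D_\alpha$ subsumes $C$ iff all the pairs of $\alpha$ are admissible. So $\Delta^*(A,B)$ covers $C$ iff the least cost of a matching of admissible pairs equals $d_m(A,B)$.

Both costs are optima of weighted bipartite matching problems. Lexicographic costs can be replaced by integers of polynomial length, by doubling them and giving the first coordinate a sufficiently large weight. The test is therefore polynomial.

Join $A$ and $B$ whenever $\Delta^*(A,B)$ rejects all the negative clauses. A program that covers the traces covers everything they subsume. Hence a consistent program exists iff the resulting graph on $E$ is connected.

For $k$-consistency, consider a nerve and the exponentially many traces of its edges. A solution with this nerve exists iff these traces can be partitioned into at most $k$ classes whose *lgg*s reject all the negative clauses. There are at most doubly exponentially many choices of a nerve and a partition, and each *lgg* has at most doubly exponential size. To certify that no solution exists, we guess, for every choice, a class, a negative clause and a subsuming substitution. ∎

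## 4 Products of switchable graphs

The lower bounds need many graphs that differ from each other in very few edges.

**Definition 4 (Switchable graph)** A switchable graph of order $n\ge1$ is an acyclic graph $K$ with $2n+1$ distinguished sinks, called *terminals*. These are $z_*$ and the $z_{i,c}$ with $1\le i\le n$ and $c\in\{0,1\}$. For a set $\Gamma$ of terminals, $K[\Gamma]$ is obtained by adding an edge from each $z\in\Gamma$ to its own new vertex. For $s\in\{0,1\}^n$ we put

$$K_s=K[\{z_*,z_{1,s_1},\dots,z_{n,s_n}\}].$$

We also put $K^-=K[\Gamma]$, where $\Gamma$ contains all the terminals except $z_*$.

A product $\prod_sK_s$ with no stated range is taken over all $s\in\{0,1\}^n$. The next two propositions are proved in the Appendix.

**Proposition 4** *There is a graph $\Omega$ such that, for every $n\ge1$, some switchable graph $K$ of order $n$, with $O(n)$ vertices and edges, has the following properties.*

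1. *$K^-\to\Omega$ and $\prod_sK_s\not\to\Omega$.*
2. *Let $\emptyset\ne S\subseteq\{0,1\}^n$. If $H\not\to\Omega$ and $H\to K_s$ for all $s\in S$, then $H$ has at least $2^{|S|}$ edges.*

**Proposition 5** *There is a graph $\Omega'$ for which the following problem is N2EXPTIME-hard: given a switchable graph $K$ with $K^-\to\Omega'$, decide whether $\prod_sK_s\to\Omega'$.*

## 5 Lower bounds for clauses

Let $p$ be binary. Fix $k\ge1$, a switchable graph $K$ of order $n$, and any graph $\Omega$ with $K^-\to\Omega$. Note that $\Omega$ has an edge. We construct ground clauses $A$, $B$ and $C$.

### 5.1 The positive examples

A *switch* on distinct constants $u_0,\dots,u_{m-1}$, where $m\geq2$, uses new constants $e,e'$, called its *columns*, and new constants $v_j,v'_j$ for $1\le j<m$. It contributes the atoms

$$p(u_i,e),\ p(v'_j,e')\ \text{ to }A,\qquad\qquad p(u_i,e'),\ p(v_j,e)\ \text{ to }B,$$

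for all $i$ and $j$.

Take two disjoint copies $K^0,K^1$ of $K$, with constants as vertices, and let $A_0$ be the set of their edges. Add the following switches:

- one on $z_{i,0},z_{i,1}$, for each $i$ and in each copy;
- a *main switch* on $u_0,\dots,u_k$, where $u_0$ and $u_1$ are the terminals $z_*$ of $K^0$ and $K^1$, and $u_2,\dots,u_k$ are new constants.

Let $A'$ and $B'$ collect the contributions of all the switches. Put $A=A_0\cup A'$ and $B=A_0\cup B'$.

**Proposition 6** *Up to renaming, the traces of $A$ and $B$ are the clauses $D(\kappa,s^0,s^1)$ with $0\le\kappa\le k$ and $s^0,s^1\in\{0,1\}^n$. Each is the union of the following vertex-disjoint parts, in which all the new vertices are variables:*

1. *for $\varepsilon=0,1$, the graph $K^\varepsilon[\Gamma]$, where $\Gamma$ contains $z_{i,s^\varepsilon_i}$ for every $i$, and also contains $z_*$ if $\kappa=\varepsilon$;*
2. *the atom $p(u_\kappa,X)$, if $\kappa\ge2$;*
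3. *for each column, a star of edges leading from variables to that column.*

**Proof 6** Distinct ground atoms are at distance $\delta=(2,-2)$ if they agree in one argument position. Otherwise their distance has first coordinate 4.

Since $|A|=|B|$, the cost of a matching is a sum over $a\in A$, in which an unmatched atom contributes $M>\delta$. No atom of $A'$ belongs to $B$, so the cost is at least $|A'|\delta$. Equality holds iff the matching is the identity on $A_0$ and pairs each atom of $A'$ with an atom of $B'$ that agrees with it in one position.

Such pairs exist only within a switch. There, the $m-1$ atoms $p(v_j,e)$ must be paired with $m-1$ of the atoms $p(u_i,e)$. The remaining one, say $p(u_h,e)$, must be paired with $p(u_h,e')$. The other atoms $p(u_i,e')$ are then paired with the $p(v'_j,e')$.

Every value of $h$ is possible, independently in each switch. The switch contributes $p(u_h,X)$ and the stars at its two columns to the trace. ∎

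We call $\kappa$ the *key* of the trace. If $\kappa\le1$, the part containing $K^\kappa$ is called *active*. It is isomorphic to $K_{s^\kappa}$. Every other part maps homomorphically to $\Omega$, since it maps to $K^-$ or to a single edge.

### 5.2 The negative example

The ground clause $C$ is the disjoint union of:

- $(K^0)^-$ and $(K^1)^-$, with the same constants on $K^0$ and $K^1$ as before;
- one edge into each column;
- a copy of $\Omega$.

All its remaining vertices are new constants. As a graph, $C\to\Omega$. Moreover, every star and every non-active part of type 1 subsumes $C$.

**Proposition 7** *The clauses $A$, $B$ and $C$ have the following properties.*

1. *The $k+1$ clauses $\{p(u_\kappa,X)\}$, $0\le\kappa\le k$, form a distance-based program that rejects $C$. Each of them alone covers $A$ and $B$.*
2. *Let $P$ be a distance-based program with at most $k$ clauses that rejects $C$. Then some clause of $P$ has a subset $H_0$ with $H_0\not\to\Omega$ and $H_0\to K_s$ for all $s$.*
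3. *Such a program $P$ exists iff $\prod_sK_s\not\to\Omega$.*

**Proof 7** (1) A trace with key $\kappa$ contains $p(u_\kappa,X)$. Each $u_\kappa$ has an outgoing edge in $A$ and in $B$, but none in $C$.

(2) Suppose that a clause $H$ rejects $C$ and covers two traces with different keys. Then $H$ is function-free. Its connected components share no variables, so one of them, $H_0$, does not subsume $C$.

We claim that $H_0$ contains no constant. Suppose that it contains a constant $a$. Then $a$ occurs in both traces, so it is not one of $u_2,\dots,u_k$. Hence $a$ is a column or a vertex of some $K^\varepsilon$. In at least one of the two traces, the part containing $a$ is not active, and therefore subsumes $C$. The image of $H_0$ in that trace is connected and contains $a$, so it lies in this part. Thus $H_0$ subsumes $C$, a contradiction.

Since $H_0$ is constant-free and $C$ contains $\Omega$, we have $H_0\not\to\Omega$. In any trace covered by $H$, the image of $H_0$ must consequently lie in an active part. In particular, all the traces covered by $H$ have key 0 or 1.

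It follows that a clause of $P$ covering a trace with key $\kappa\ge2$ covers no trace with another key. The keys $2,\dots,k$ thus use $k-1$ different clauses. One remaining clause $H$ must cover all the traces with key 0 or 1. Its component $H_0$ maps to all their active parts, which include every $K_s$.

(3) If $P$ exists, then $H_0\to\prod_sK_s$ and $H_0\not\to\Omega$, so the product does not map to $\Omega$.

Conversely, suppose that the product does not map to $\Omega$, and read it as a constant-free clause. It covers all the traces with key 0 or 1, by projection. It rejects $C$, because $C\to\Omega$. Adding the clauses $\{p(u_\kappa,X)\}$ for $2\le\kappa\le k$ gives the required program. ∎

### 5.3 Size and complexity

**Proposition 8** *For all $n,k\ge1$ there are ground function-free clauses $A,B,C$ over one binary predicate, with $O(n+k)$ literals, such that:*

1. *some program with at most $k$ clauses is distance-based for $\{A,B\}$ and rejects $C$;*
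2. *every such program has a clause with at least $2^{2^n}$ literals;*
3. *some program of $k+1$ one-literal clauses is distance-based for $\{A,B\}$ and rejects $C$.*

*For function-free clauses with at most $N$ binary literals, the worst-case size of a shortest clause equivalent to $\Lambda(A,B)$ is $2^{2^{\Theta(N)}}$.*

**Proof 8** Apply Proposition 7 to the graphs of Proposition 4, taking $S=\{0,1\}^n$. This gives the three items.

For $k=1$, some distance-based clause rejects $C$. It subsumes $\Lambda(A,B)$, so $\Lambda(A,B)$ also rejects $C$. Item 2 therefore applies to every clause equivalent to $\Lambda(A,B)$. Proposition 2 gives the matching upper bound. ∎

**Proposition 9** *For every fixed $k\ge1$, the $k$-consistency problem is co-N2EXPTIME-complete. Hardness holds for two positive clauses and one negative clause, all ground and function-free over one binary predicate.*

**Proof 9** Membership is Proposition 3. For hardness, apply the construction with the fixed graph $\Omega'$ of Proposition 5. It takes polynomial time. By Proposition 7, a solution exists iff $\prod_sK_s\not\to\Omega'$. ∎

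## 6 Lower bounds for graphs

The matching distance is not the only one with this behaviour. Let $v(G)$ be the number of vertices of $G$. Let $mcs(G,G')$ be the largest number of vertices of a graph isomorphic to an induced subgraph of both $G$ and $G'$. Bunke's distance [5], which [9] uses for molecules, is

$$d_g(G,G')=v(G)+v(G')-2\,mcs(G,G').$$

We take unlabelled graphs as examples and programs of constant-free clauses as patterns. A program covers $G$ if $H\to G$ for one of its clauses $H$. Definition 1 applies with $d_g$ in place of $d_m$.

**Proposition 10** *In this setting the following hold.*

1. *There is a fixed graph $\Omega$ and, for each $n\geq1$, graphs $A,B$ with $O(n)$ vertices and edges, with this property. Some distance-based clause for $\{A,B\}$ rejects $\Omega$, but every distance-based program $P$ that rejects $\Omega$ satisfies*
$$\sum_{H\in P}\log_2|H|\ \ge\ 2^n.$$
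2. *There is a fixed graph $\Omega'$ for which it is co-N2EXPTIME-complete to decide whether two given graphs have a distance-based clause that rejects $\Omega'$.*

**Proof 10** Every maximum common induced subgraph of $A$ and $B$ is between them. Conversely, if $Z$ is between them, then

$$mcs(A,Z)+mcs(Z,B)=v(Z)+mcs(A,B).$$

Two vertex sets of $Z$ that realise the terms on the left meet in at least $mcs(A,B)$ vertices. Their intersection induces a common subgraph of $A$ and $B$. So a program is distance-based iff it covers all the maximum common induced subgraphs.

Given a switchable graph $K$, let $B=K[\Gamma]$, where $\Gamma$ contains all the terminals. Let $x_{i,c}$ be the new vertex attached to $z_{i,c}$. Obtain $A$ from $B$ by adding both edges between $x_{i,0}$ and $x_{i,1}$, for every $i$.

Since $B$ is acyclic, an induced subgraph of $A$ that also occurs in $B$ omits a vertex from each of these $n$ pairs. Omitting exactly one from each pair, and nothing else, gives some $K_s$, which does occur in $B$. Hence the maximum common induced subgraphs are exactly the $K_s$.

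For (1), take $K$ and $\Omega$ from Proposition 4. The product of the $K_s$ is a distance-based clause that rejects $\Omega$. For $H\in P$, let $S_H=\{s:H\to K_s\}$. These sets cover $\{0,1\}^n$. We have $\log_2|H|\ge|S_H|$ by Proposition 4 when $S_H\neq\emptyset$, and otherwise because $H$ is non-empty. Summing gives the inequality.

For (2), a solution exists iff the product of the maximum common induced subgraphs does not map to $\Omega'$. They can be listed in exponential time, and a homomorphism from their product can be guessed in doubly exponential time. Hardness follows from Proposition 5. ∎

For the graphs in (1), a program with $k$ clauses therefore has a clause with at least $2^{2^n/k}$ literals, and every program has at least $2^n$ literals in total. For $k\le2^n$ this is close to optimal. Splitting $\{0,1\}^n$ into $k$ balanced classes and taking their products gives clauses with $O(n)^{\lceil2^n/k\rceil}$ literals. Each of them rejects $\Omega$, since the full product maps to it.

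## 7 Conclusions and future work

Plotkin's *lgg* can be made distance-based without leaving the language of single clauses, but the worst-case price is a double exponential. The union $\Delta^*$ may have exponentially many clauses, yet its coverage can be tested in polynomial time without listing them. The difficulty comes from merging the clauses of tied matchings. When the optimal matching is unique, $\Lambda(A,B)$ is just its trace.

Our lower bounds concern patterns that are least general under inclusion or that reject a given example. They do not say that every minimiser of a cost function of [9] is large, since such a function may give the same cost to patterns with different coverage. Nor do they apply to recursive programs or invented predicates. Determining how much these can shorten a distance-based explanation is a natural next step.

## 8 Appendix

Here we prove Propositions 4 and 5. We first show how to remove edge labels, and then how an automaton can describe a product.

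A *labelled graph* is a finite set with one binary relation for each label. Homomorphisms and products are taken label by label. Suppose that the labels are $2,\dots,r$.

Call a vertex of an ordinary graph $G$ *full* if a directed walk of length $r+1$ starts there. The labelled graph $G^\flat$ consists of the full vertices. It has a $\lambda$-edge from $x$ to $y$ if $G$ contains a walk $x,y_1,\dots,y_r$ and an edge from $y$ to $y_\lambda$.

A walk in a product is a tuple of walks, so $(\prod_iG_i)^\flat=\prod_iG_i^\flat$. Also, $H\to G$ implies $H^\flat\to G^\flat$, and $H^\flat$ has no more vertices than $H$ has edges.

The next proposition is a labelled variant of the construction in [10, Theorem 7.1].

**Proposition 11** *For every non-empty labelled graph $T$ there is a graph $\Omega(T)$ such that, for all $G$, we have $G\to\Omega(T)$ iff $G^\flat\to T$.*

**Proof 11** The vertices of $\Omega(T)$ are the tuples $(h,t,U_1,\dots,U_r)$, with $0\le h\le r+1$, $t\in T$ and $U_i\subseteq T$, that satisfy this condition: for every label $\lambda$ with $h\ge r-\lambda$, all the pairs in $U_\lambda\times U_1$ are $\lambda$-edges of $T$.

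There is an edge from $(h,t,U)$ to $(h',t',U')$ iff:

- $h\ge\min(h'+1,r+1)$;
- $U_i\subseteq U'_{i+1}$ for all $i<r$;
- $t\in U'_1$ whenever $h=r+1$.

Let $g:G^\flat\to T$ be a homomorphism. For a vertex $v$ of $G$, let $h(v)$ be the largest length, up to $r+1$, of a walk starting at $v$. Put $t(v)=g(v)$ if $v$ is full, and choose $t(v)$ arbitrarily otherwise. Let $U_i(v)$ be the set of values $g(x)$ for full $x$ having a walk of length $i$ to $v$.

If $h(v)\ge r-\lambda$, a walk of length $\lambda$ from a full $x$ to $v$ extends to length $r$. So $x$ has a $\lambda$-edge to every full in-neighbour of $v$. The tuple assigned to $v$ is therefore a vertex of $\Omega(T)$. The three edge conditions follow directly from the definitions.

Conversely, let $v\mapsto(h(v),t(v),U(v))$ be a homomorphism to $\Omega(T)$. By induction, $h(v)\ge\ell$ whenever a walk of length $\ell\le r+1$ starts at $v$. Consider a $\lambda$-edge from $x$ to $y$, witnessed by $y_1,\dots,y_r$. Then $t(x)\in U_1(y_1)$, and hence $t(x)\in U_\lambda(y_\lambda)$. Also $t(y)\in U_1(y_\lambda)$ and $h(y_\lambda)\ge r-\lambda$. So $(t(x),t(y))$ is a $\lambda$-edge of $T$. ∎

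**Definition 5 (Device)** Let $\mathcal R$ be a finite set of labels. A device consists of:

- a non-empty finite set $Q$;
- a deterministic automaton over the alphabet $\{0,1\}^2$, with states $Y$, initial state $y_0$ and transition function $\eta$;
- a relation $\rho_R(y)\subseteq Q\times Q$ for each $R\in\mathcal R$ and $y\in Y$.

For $j,s\in\{0,1\}^n$, let $y(j,s)$ be the state reached on reading $(j_1,s_1),\dots,(j_n,s_n)$. For $\emptyset\neq S\subseteq\{0,1\}^n$, the labelled graph $\mathbf Q_S$ has vertex set $Q^S$. It has an $R$-edge from $g$ to $g'$ iff

$$\exists j\in\{0,1\}^n\ \ \forall s\in S:\quad(g_s,g'_s)\in\rho_R(y(j,s)).$$

**Proposition 12** *Fix $\mathcal R$ and a non-empty $\mathcal R$-labelled graph $T$. There is a graph $\Omega$ such that, from any device and any $n\geq1$ given in unary, one can construct in polynomial time a switchable graph $K$ of order $n$ with the properties below. For a fixed device, $K$ has size $O(n)$.*

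1. *$K^-\to\Omega$.*
2. *$\prod_sK_s\to\Omega$ iff $\mathbf Q_{\{0,1\}^n}\to T$.*
3. *Let $S\ne\emptyset$, and suppose that $H\not\to\Omega$ and $H\to K_s$ for all $s\in S$. Then some induced subgraph of $\mathbf Q_S$, with no more vertices than $H$ has edges, does not map to $T$.*

**Proof 12** *The labelled factors.* Use the labels of $\mathcal R$ and three new labels $0$, $1$ and $cell$. Define a labelled graph $L$ whose vertices are the *cells* $q\in Q$ and the tuples $(q,i,y,c)$ with $q\in Q$, $1\le i\le n$, $y\in Y$ and $c\in\{0,1\}$. For all bits $b,c,c'$, its edges are:

- a $cell$-loop at each $q$;
- a $b$-edge from $q$ to $(q,1,\eta(y_0,b,c),c)$;
- a $b$-edge from $(q,i,y,c')$ to $(q,i+1,\eta(y,b,c),c)$, for $i<n$;
- an $R$-edge from $(q,n,y,c)$ to $q'$ whenever $(q,q')\in\rho_R(y)$.

Let $L_s$ be the subgraph induced by the cells and the vertices $(q,i,y,s_i)$. In $L_s$ there is a unique path from $q$ labelled by a given word $j\in\{0,1\}^n$, and it ends at $(q,n,y(j,s),s_n)$.

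Put $L_S=\prod_{s\in S}L_s$. The *origin* of a vertex of $L_S$ is the element of $Q^S$ formed by the $Q$-components of its coordinates.

Define $T^*$ on $T\cup\{*\}$ as follows. It has the edges of $T$, and loops labelled $0$, $1$ and $cell$ at every vertex of $T$. It also has edges from $*$ to every vertex, including $*$, with every label except $cell$.

*Claim A. If $L_S\to T^*$, then $\mathbf Q_S\to T$.*

Tuples of cells have $cell$-loops, so they are mapped into $T$. An $R$-edge from $g$ to $g'$ in $\mathbf Q_S$, witnessed by $j$, gives a path in $L_S$ from $g$ to $g'$ labelled $j_1,\dots,j_n,R$. In $T^*$, the only $0$- and $1$-edges leaving a vertex of $T$ are loops. The images of $g$ and $g'$ are therefore joined by an $R$-edge of $T$.

*Claim B. Suppose that $\tau$ maps the subgraph of $\mathbf Q_S$ induced by $U$ homomorphically to $T$. Then the subgraph of $L_S$ induced by the vertices with origin in $U$ maps to $T^*$.*

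Call a vertex *live* if it is reached from a tuple of cells $g$ by a possibly empty path of $0$- and $1$-edges. Its origin is then $g$. Send it to $\tau(g)$, and send all the vertices that are not live to $*$.

The $cell$-edges are loops at live vertices, so they are preserved. Edges leaving a vertex that is not live are preserved by the definition of $T^*$. A $0$- or $1$-edge leaving a live vertex ends at a live vertex with the same origin.

Finally, suppose that an $R$-edge leaves a live vertex with origin $g$. That vertex has coordinates $(g_s,n,y(j,s),s_n)$ for a single word $j$. The edge thus ends at a tuple of cells $g'\in U$ such that $(g,g')$ is an $R$-edge of $\mathbf Q_S$. It too is preserved.

*Removing the labels.* Number the labels $2,\dots,r$, and put $\Omega=\Omega(T^*)$. The *guard* of a cell is the terminal $z_*$, and the guard of $(q,i,y,c)$ is $z_{i,c}$. The graph $K$ consists of the vertices of $L$ together with:

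- for each terminal, a new directed path on $r$ vertices that ends at it;
- an edge from each vertex of $L$ to the first vertex of the path of its guard;
- for each $\lambda$-edge $f$ of $L$, from $v$ to $v'$, a path $v,f_1,\dots,f_r$ through new vertices, and an edge from $v'$ to $f_\lambda$.

This graph is acyclic, and it satisfies the stated size and time bounds.

No edge of $K[\Gamma]$ enters a vertex of $L$. A walk of length $r+1$ must start at a vertex of $L$, follow the path of its guard, and end with an added edge. So the full vertices are exactly the vertices of $L$ whose guards lie in $\Gamma$.

A walk of length $r$ from such a vertex $x$ follows either the path of its guard or a path $f_1,\dots,f_r$ for an edge $f$ leaving $x$. For $\lambda\ge2$, a vertex $y$ of $L$ has an edge to the $\lambda$-th vertex of that path exactly when the second case holds and $f$ is a $\lambda$-edge ending at $y$. Hence $K[\Gamma]^\flat$ is the subgraph of $L$ induced by the vertices with guards in $\Gamma$. In particular, $K_s^\flat=L_s$.

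*The three properties.* The graph $(K^-)^\flat$ contains no cells, so the constant map to $*$ is a homomorphism to $T^*$. Proposition 11 gives (1).

Since $(\prod_sK_s)^\flat=L_{\{0,1\}^n}$, Proposition 11 and the two claims give (2).

For (3), we have $H^\flat\to L_S$. Let $U$ be the set of origins of the vertices in the image. Its size is at most the number of edges of $H$. If the subgraph of $\mathbf Q_S$ induced by $U$ mapped to $T$, Claim B would give $H^\flat\to T^*$, and hence $H\to\Omega$. ∎

In the two remaining proofs, $j$ and $s$ are read as binary numbers, most significant bit first.

**Proof 4** Let $Q=\{0,1\}$, and take the three-state automaton that compares $s$ with $j$. There are two labels. We put $\rho_{ends}=\{(0,1)\}$ in every state, and

$$\rho_{succ}=\begin{cases}\{(1,0)\}&\text{if }s<j,\\ \{(0,1)\}&\text{if }s=j,\\ \{(0,0),(1,1)\}&\text{if }s>j.\end{cases}$$

Let $T=\{0,1\}$ have the $ends$-edge $(0,1)$ and the $succ$-edges $(0,0)$, $(1,0)$ and $(1,1)$. Apply Proposition 12, which gives $K^-\to\Omega$.

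Let $m=|S|$. Identify $g\in Q^S$ with a number in $\{0,\dots,2^m-1\}$, with smaller elements of $S$ indexing less significant bits. The only $ends$-edge of $\mathbf Q_S$ leads from $0$ to $2^m-1$. A $succ$-edge with witness $j\in S$ adds exactly one. A $succ$-edge with witness $j\notin S$ can only change ones to zeros. So no $succ$-edge increases the number by more than one.

For $S=\{0,1\}^n$, all the edges $(g,g+1)$ are present. A homomorphism to $T$ would send the number $0$ to $0$, because of the $ends$-edge. It would then send every number to $0$, because of the $succ$-edges. But it must send $2^m-1$ to $1$. Hence $\prod_sK_s\not\to\Omega$.

For arbitrary $S$, suppose that an induced subgraph of $\mathbf Q_S$ omits a number $g_0$. Send the numbers below $g_0$ to $0$ and those above it to $1$. No $succ$-edge passes from below $g_0$ to above it. If the $ends$-edge is present, it is sent to $(0,1)$. So this map is a homomorphism to $T$.

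An induced subgraph that does not map to $T$ therefore has all $2^{|S|}$ vertices. Proposition 12(3) completes the proof. ∎

**Proof 5** We use the following standard tiling result, which follows from [4, Theorem 6.1.2] and is used in this form in [11]. There is a fixed finite set $T$, with relations $hor,ver\subseteq T^2$, for which this problem is N2EXPTIME-hard. Given $w_0\cdots w_{n-1}\in T^n$, and putting $m=2^{2^n}$, decide whether there is a map $\tau:\mathbb Z_m^2\to T$ such that, for all $x,y$ and all $j<n$,

$$(\tau(x,y),\tau(x+1,y))\in hor,\qquad(\tau(x,y),\tau(x,y+1))\in ver,\qquad\tau(j,0)=w_j.$$

Regard $T$ as a labelled graph with labels $hor$, $ver$ and $init_t$ for $t\in T$, where $init_t$ consists of the loop at $t$. This graph does not depend on the input. Let $\Omega'$ be the graph that Proposition 12 associates with it.

Put $Q=\{0,1\}^2$. A vertex $g$ of $\mathbf Q_{\{0,1\}^n}$ represents the point $(x,y)\in\mathbb Z_m^2$ for which $g_s$ consists of bit $s$ of $x$ and bit $s$ of $y$.

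The automaton records the comparison of $s$ with $j$, whether all the bits of $j$ are ones, and the numbers $\min(j,n)$ and $\min(s,n)$. Each of the last two is updated on reading a bit $b$ by $u\mapsto\min(2u+b,n)$. Thus $O(n^2)$ states suffice. The relations are as follows.

- $\rho_{hor}$ leaves the second bit unchanged and acts on the first as $\rho_{succ}$ does. When $s=j=2^n-1$, it also allows the first bit to change from $1$ to $0$. The resulting edges are exactly those from $(x,y)$ to $(x+1,y)$, modulo $m$.
- $\rho_{ver}$ is defined in the same way, with the two bits exchanged.
- $\rho_{init_t}$ is empty unless $j<n$ and $w_j=t$. In that case it is $\{(q,q)\}$, where $q=(\text{bit }s\text{ of }j,\,0)$. The state determines $q$, since bit $s$ of $j$ is zero for $s\ge n$. The resulting edges are the loops at the points $(j,0)$ with $w_j=t$.

The homomorphisms from $\mathbf Q_{\{0,1\}^n}$ to $T$ are precisely the required tilings. Proposition 12 constructs in polynomial time a switchable graph $K$ with $K^-\to\Omega'$, such that $\prod_sK_s\to\Omega'$ iff a tiling exists. ∎
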